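\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Li}{\operatorname{Li}_2}

\title{\bf A Sharp Threshold for Minority Influence in\\ Discrete-Time Polar Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far a minority can move the consensus in the polar opinion model of Liu, Ye, Anderson, Ba\c{s}ar and Nedi\'c. We consider $n$ individuals with directed, time-varying, doubly stochastic weights, where self-weights and all other nonzero weights are at least $\beta$. In the DeGroot model on such a network, one individual shifts the consensus by $O(1/n)$. We show that, for a class of decreasing susceptibility functions and suitable networks, one dissenter can shift a unanimous, fully susceptible crowd by a constant. For $\beta=\tau/\ln n$ we find the exact limit of the largest possible shift. We then treat two specific models. For stubborn positives with initial opinions below $1$, we bound the consensus on both sides in terms of a geometric mean of the initial data. These bounds also hold on every fixed strongly connected network. One of them involves the exponent $e^{\pi^2/(6\beta)}$, and the constant $\pi^2/6$ cannot be lowered. For stubborn neutrals and large $n$, one individual at $+1$ can bring $n-1$ individuals at $-1$ to a positive consensus if $\tau<\pi^2/6$, and cannot if $\tau>\pi^2/6$.
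\end{abstract}

\section{Introduction}

A model of opinion formation should say both whether a group agrees and what it agrees on. The DeGroot model \cite{degroot} on a fixed, strongly connected network with positive self-weights answers both questions: the consensus is the mean of the initial opinions, weighted by the left Perron vector. If the weights are doubly stochastic, each individual has weight $1/n$, even when the network changes over time. This vanishing of individual influence underlies the wisdom of crowds \cite{golub}.

In polar opinion dynamics, the readiness of an individual to move depends on the opinion she holds. Amelkin, Bullo and Singh \cite{polar} introduced a continuous-time model of this kind. Liu, Ye, Anderson, Ba\c{s}ar and Nedi\'c \cite{liu} proposed the discrete-time version studied here, and characterized when its consensus is extreme. Convergence results for other susceptibility functions, mixed populations and signed networks followed in \cite{hetero,mtns,zhai}. In continuous time, the consensus value on a balanced network is determined by a conserved quasi-arithmetic mean, provided the susceptibility is positive; such invariants appear in \cite{bauso}. This conservation law fails in discrete time.

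Two questions left open in \cite{liu} concern the resulting consensus value. The first asks for the size of the shift caused by susceptibility. The second concerns stubborn neutrals whose initial opinions have both signs. In continuous time they converge to zero \cite{polar}, whereas in Example~1 of \cite{liu} three individuals at $-1$ pull one individual at $+1$ to a negative consensus. We know of no later work that quantifies the shift sharply, or that determines how small a minority can decide the sign.

In this paper, we address both questions in terms of the lower bound $\beta$ that \cite{liu} imposes on nonzero weights. We first place one dissenter in a crowd whose common opinion has susceptibility $1$, and assume that susceptibility decreases, but stays positive, on the way to her opinion (Assumption~\ref{ass}). On a fixed directed ring with self-weights $\beta=o(1/n)$, the consensus tends to the dissenter's opinion (Theorem~\ref{thm:ring}). Over all time-varying doubly stochastic networks, the critical scale is $\beta=\tau/\ln n$, and an explicit integral gives the limit of the best attainable consensus (Theorem~\ref{thm:main}). For stubborn positives, we obtain two-sided bounds on the consensus that do not depend on $n$ (Theorem~\ref{thm:pos}). For stubborn neutrals on doubly stochastic networks, we bound the number of sign changes from any initial state, and show that a lone dissenter's ability to decide the sign has the sharp threshold $\tau=\pi^2/6$ (Theorem~\ref{thm:neu}).

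Several classical ideas enter the proofs. Sums of convex functions are standard Lyapunov functions for linear consensus \cite{mangesius}, and we pair them with a flux, as is done for conservation laws \cite{lax}. On a ring the model is a nonconservative difference scheme, and such schemes are known to create a source term at shocks \cite{hou}. Our control of the shock uses preservation of steepness, in the spirit of \cite{kpp}.

Section~\ref{sec:model} treats general susceptibility functions, and Section~\ref{sec:sus} treats stubborn positives and stubborn neutrals. Section~\ref{sec:comp} compares the models on an example, and Section~\ref{sec:end} concludes.

\subsection{Preliminaries}

Throughout, $0<\beta\le\frac12$ and $q=1-\beta$. We write $s^+=\max\{s,0\}$ and $\Li(s)=-\int_0^s u^{-1}\ln(1-u)\,du$, so that $\Li(1)=\pi^2/6$.

A sequence $W(0),W(1),\ldots$ of $n\times n$ stochastic matrices is \emph{$\beta$-admissible} if all diagonal entries are positive, all positive entries are at least $\beta$, and the graphs are repeatedly jointly strongly connected. The last condition means that, from some time on, the union of the graphs over each successive block of some fixed length is strongly connected. These are the assumptions of \cite{liu}. A probability vector $p$ is an \emph{influence vector} of the sequence if $p^\top W(t)=p^\top$ for all $t$. Every constant sequence has one. The sequence is \emph{balanced} if every $W(t)$ is doubly stochastic, in which case we take $p_i=1/n$.

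\begin{proposition}[see Proposition 1 in \cite{liu}]\label{prop}
If the sequence is $\beta$-admissible for some $\beta>0$, then every solution of $x(t+1)=W(t)x(t)$ reaches a consensus.
\end{proposition}

\section{The General Model}\label{sec:model}

Given a continuous susceptibility function $f$ with values in $[0,1]$, the opinions $x_i\in[-1,1]$ evolve by
\begin{equation}\label{model}
x_i(t+1)=x_i(t)+f(x_i(t))\sum_j w_{ij}(t)\,(x_j(t)-x_i(t)).
\end{equation}
They remain in any compact interval $\mathcal J$ that contains the initial opinions. If $f>0$ on $\mathcal J$, Proposition~\ref{prop} applies to the effective weights along the trajectory, so a consensus is reached. We denote its value by $x^*$.

Write $W(t)=\beta I+qP(t)$ and $v(t)=P(t)x(t)$. The matrix $P(t)$ is stochastic, and $p^\top P(t)=p^\top$ for any influence vector $p$. Then \eqref{model} reads $x_i(t+1)=y(x_i(t),v_i(t))$, where
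\[
y(x,v)=x+qf(x)(v-x)=v+\mu(x)(x-v),\qquad \mu=1-qf.
\]
In the next two lemmas, the sequence is $\beta$-admissible with influence vector $p$.

\begin{lemma}\label{lem:up}
Let $g:\mathcal J\to[0,\infty)$ be nondecreasing, and suppose that
\begin{equation}\label{cond}
(v-x)\,\big[f(v)g(v)-f(x)g(y(x,v))\big]\ge0\qquad\text{for all }x,v\in\mathcal J.
\end{equation}
Let $\phi$ be an indefinite integral of $g$, and put
\[
E(x,v)=q\int_x^v\big[f(u)g(u)-f(x)g(y(x,u))\big]\,du\ \ge0.
\]
Then
\[
\sum_i p_i\phi(x_i(t+1))\le\sum_i p_i\phi(x_i(t))-\sum_i p_iE(x_i(t),v_i(t)).
\]
\end{lemma}

\begin{proof}
For $v>x$, \eqref{cond} gives $f(v)g(v)\ge f(x)g(y(x,v))\ge f(x)g(x)$. Hence an indefinite integral $\psi$ of $qfg$ is convex. By the definition of $E$,
\[
\phi(y(x,v))-\phi(x)=\psi(v)-\psi(x)-E(x,v).
\]
Jensen's inequality and $p^\top P(t)=p^\top$ give $\sum_ip_i\psi(v_i(t))\le\sum_ip_i\psi(x_i(t))$.
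\end{proof}

\begin{lemma}\label{lem:low}
Let $f$ be positive and nonincreasing on $\mathcal J$, and let $\Phi'=1/f$. Then $\sum_ip_i\Phi(x_i(t))$ is nondecreasing. Its increment at time $t$ is $\sum_ip_i\Delta(x_i(t),v_i(t))$, where
\[
\Delta(x,v)=\int_x^{y(x,v)}\Big(\frac1{f(u)}-\frac1{f(x)}\Big)du\ \ge0.
\]
\end{lemma}

\begin{proof}
We have $\Phi(y(x,v))-\Phi(x)=q(v-x)+\Delta(x,v)$ and $p^\top v(t)=p^\top x(t)$.
\end{proof}

In the continuous-time model $\dot x_i=f(x_i)\sum_jw_{ij}(x_j-x_i)$, the sum in Lemma~\ref{lem:low} is constant.

For the rest of this section, one \emph{dissenter} starts at $a$, and the other $n-1$ agents start at $c<a$.

\begin{assumption}\label{ass}
The function $f$ is continuously differentiable on $[c,a]$, with $f(c)=1$ and $0<f<1$ on $(c,a]$. Moreover, $-f'\ge\kappa(1-f)$ on $[c,a]$ for some $\kappa>0$.
\end{assumption}

For $a<1$, this holds for stubborn positives, $f(x)=(1-x)/2$, with $c=-1$. It also holds for stubborn extremists, $f(x)=1-x^2$, with $c=0$. Define
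\[
\Gamma(b)=\int_b^a\frac{\ln(1/f(x))}{x-c}\,dx,\qquad c\le b\le a.
\]
This function is finite, continuous and strictly decreasing. The model and $\Gamma$ are unchanged by an increasing affine change of the opinion scale. In the proofs of this section we therefore take $[c,a]=[0,1]$, $\kappa\le1$ and $\Phi(0)=0$. Then $x\le\Phi(x)\le x/f(1)$.

Our constructions use the following operation. In a step of the \emph{ring} $(A_1,\ldots,A_K)$, each $A_i$ listens to $A_{i+1}$, and $A_K$ listens to $A_1$, with weight $q$ and self-weight $\beta$. All other agents have self-weight $1$. An agent who started at the crowd's opinion and has not yet interacted is \emph{fresh}. Any finite sequence of ring steps becomes a balanced $\beta$-admissible sequence when it is followed forever by a ring through all agents. We always complete constructions in this way. The initial state is given, so all weights can be fixed in advance.

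\begin{lemma}\label{lem:ring}
Suppose that Assumption~\ref{ass} holds with $[c,a]=[0,1]$. For each $\eta\in(0,\frac14)$ there are $K_0$ and $\gamma>0$ with the following property. Let $K\ge K_0$ and $\beta K\le\gamma$. On a fixed ring of $K$ agents, let one agent start at any $v\in[3\eta,1]$ and the others at $0$. Then at some time at least $(1-\eta)K$ of the opinions are at least $v-2\eta$.
\end{lemma}

\begin{proof}
Label the agents modulo $K$ so that $i$ listens to $i-1$ and agent $0$ starts at $v$. Put $z_j(t)=x_{t-j}(t)$ for $0\le j<K$. With $z_{-1}=z_{K-1}$,
\begin{equation}\label{frame}
z_j(t+1)=y(z_{j-1}(t),z_j(t)).
\end{equation}
The function $\mu$ is strictly increasing, with $\mu(0)=\beta$. If $\gamma$ is small, there is $\theta<\eta$ with $\mu(\theta)=2\beta$. On $[\theta,1]$ we have $\mu'\ge\kappa(\mu-\beta)\ge\kappa\mu/2$. Set
\[
\ell=v-\eta,\qquad \eps=\kappa/8,\qquad D(x)=\eps(x-\theta)^+(\ell-x),\qquad H(x)=x-D(x).
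\]
Then $H$ is an increasing bijection of $[0,\ell]$.

\emph{Step 1: an inequality.} We claim that, for $x\in[0,\ell]$ and $u=H(x)$,
\begin{equation}\label{steep}
y(u,H(u))\le H(y(x,u)).
\end{equation}
For $x\le\theta$ both sides equal $x$. For $x>\theta$, put $d=D(x)$ and $\nu=\mu(x)$. Since $u-\theta\ge(x-\theta)/2$, we have $D(u)\ge d/2$. Also $\mu(u)\le\nu e^{-\kappa d/2}$, so $\nu-\mu(u)\ge\kappa\nu d/4$. Now $y(x,u)=\nu x+(1-\nu)u$, and $D$ is quadratic on $[u,x]$. Hence
\[
H(y(x,u))=u-(1-\nu)D(u)-\eps\nu(1-\nu)d^2 .
\]
Subtracting $y(u,H(u))=u-(1-\mu(u))D(u)$ leaves at least $\kappa\nu d^2/8-\eps\nu d^2=0$.

\emph{Step 2: the profile stays steep.} Consider the property
\begin{equation}\label{inv}
z_{j-1}<\ell\ \Longrightarrow\ z_j\le H(z_{j-1})\qquad(1\le j<K).
\end{equation}
It holds at time $0$. Suppose that it holds at time $t$ and that $z_0(t+1)\ge\ell$. We show that it holds at time $t+1$. The case $j=1$ is vacuous, so let $j\ge2$ and $z_{j-1}(t+1)<\ell$. One of $z_{j-2}(t)$ and $z_{j-1}(t)$ is below $\ell$, so \eqref{inv} gives $u:=z_{j-1}(t)<\ell$. With $x=H^{-1}(u)$, it also gives $z_{j-2}(t)\ge x$ and $z_j(t)\le H(u)$. The map $y(u,\cdot)$ is increasing, and $y(\cdot,u)$ is increasing on $[u,1]$. By \eqref{steep},
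\[
z_j(t+1)\le y(u,H(u))\le H(y(x,u))\le H(z_{j-1}(t+1)).
\]

\emph{Step 3: the opinion spreads.} Let $r=\lfloor(1-\eta)K\rfloor$, and let $T$ be the first time at which $z_0<\ell$ or $z_r\ge\ell-\eta$. For $t<T$, property \eqref{inv} holds. If $x<\ell-\eta$, then $(H(x)-\theta)^+\le(1-\eps\eta)(x-\theta)^+$. Thus, for $t<T$,
\[
z_{K-1}(t)<\ell-\eta,\qquad z_{K-1}(t)\le\theta+(1-\eps\eta)^{\eta K-1}.
\]
The agent at $z_{K-1}$ listens to the agent at $z_0\ge\ell$, across a gap of at least $\eta$. By compactness and the strict monotonicity of $f$, such a gap gives $\Delta\ge\rho$, where $\rho>0$ depends only on $f$ and $\eta$. Lemma~\ref{lem:low} yields $T\le K\Phi(1)/\rho$. In each step before $T$, the value $z_0$ falls by at most $\mu(z_{K-1})$. Therefore
\[
v-z_0(T)\le\frac{K\Phi(1)}{\rho}\Big(2\beta+\|f'\|_\infty(1-\eps\eta)^{\eta K-1}\Big)\le\eta
\]
for suitable $K_0$ and $\gamma$. So $z_0(T)\ge\ell$, property \eqref{inv} holds at time $T$, and $z_r(T)\ge\ell-\eta$. By \eqref{inv}, none of $z_0(T),\ldots,z_r(T)$ is below $\ell-\eta$.
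\end{proof}

\begin{theorem}\label{thm:ring}
Suppose that Assumption~\ref{ass} holds, that $x(0)=(a,c,\ldots,c)^\top$, and that the network is a fixed ring of $n$ agents with self-weights $\beta$. If $n\to\infty$ and $n\beta\to0$, then $x^*\to a$.
\end{theorem}

\begin{proof}
For each $\eta\in(0,\frac14)$, Lemmas~\ref{lem:low} and~\ref{lem:ring} eventually give $\Phi(x^*)\ge(1-\eta)\Phi(1-2\eta)$.
\end{proof}

Switching networks allow exponentially larger crowds. A fresh agent who listens to the opinion $v$ moves to $qv$. The agent she listens to must listen to someone in turn, because the weights are balanced. We protect that agent with a queue of $m$ like-minded agents, through which a disturbance needs about $m/f(v)$ steps to travel. Each generation thus multiplies the number of supporters by about $1/f(v)$, and their opinion by about $q$.

\begin{lemma}\label{lem:queue}
Let $A_1,\ldots,A_m$ start with opinions at least $v$, and let $\delta\ge0$. Suppose that, during $T$ ring steps, $A_i$ listens to $A_{i+1}$ for $i<m$, and $A_m$ listens to agents with opinions at least $v-\delta$. Suppose also that the susceptibilities of the $A_i$ stay at most $\lambda\le1$, and that $\lambda T\le(1-\eps)m$ with $\eps>0$. Then the opinion of $A_1$ stays at least $v-\delta/(\eps^2m)$.
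\end{lemma}

\begin{proof}
Let $Z_t$ be binomial with parameters $t$ and $\lambda$, and put $d_i(t)=\delta\Pr(Z_t\ge m+1-i)$. Then $d_{m+1}=\delta$, $d_i\le d_{i+1}$, and $d_i(t+1)=(1-\lambda)d_i(t)+\lambda d_{i+1}(t)$. Each $A_i$ moves a fraction at most $\lambda$ of the way toward her neighbor. Induction therefore gives $v-x_{A_i}(t)\le d_i(t)$. For $t\le T$, Chebyshev's inequality gives $d_1(t)\le\delta/(\eps^2m)$.
\end{proof}

\begin{lemma}\label{lem:recruit}
Suppose that Assumption~\ref{ass} holds, and fix $b\in(c,a)$ and $0<\sigma<\Gamma(b)$. Let $\beta$ be sufficiently small, and let $1/\beta\le N\le e^{\sigma/\beta}$. Starting from the dissenter and $O(N\ln(1/\beta))$ fresh agents, finitely many ring steps produce at least $N$ agents with opinions at least $b$. The implied constant is independent of $\beta$ and $N$.
\end{lemma}

\begin{proof}
Put $L=\ln(1/\beta)$.

\emph{Doubling.} Choose $K=O(L)$ with $f(b/4)^{K-1}\le\beta$. Place an agent with opinion $u\ge b/2$ on a ring with $K-1$ fresh agents, and run $K-1$ steps. In \eqref{frame}, $z_j(t)=0$ for $j>t$. Thus $z_0(t)=q^tu\ge q^Ku\ge b/4$ throughout. It follows that $(q^Ku-z_1)^+$ is multiplied by at most $f(b/4)$ in each step. We end with two agents whose opinions are at least $q^Ku-\beta=u-O(\beta L)$, having used $O(L)$ fresh agents.

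\emph{Generations.} Fix $v_0\in(b,1)$ close to $1$, and then $\eps>0$ small, so that
\begin{equation}\label{choice}
\frac{1-3\eps}{f(v_0)}>1,\qquad \frac1{1+\eps}\int_b^{v_0}\ln\Big(\frac{1-3\eps}{f(x)}\Big)\frac{dx}x>\sigma .
\end{equation}
Put $v_j=v_0e^{-(1+\eps)\beta j}$, and let $J$ be the last index with $v_J\ge b$. After $\lceil\log_2(1/\beta)\rceil$ rounds of doubling, we have $M_0\in[1/\beta,2/\beta]$ agents with opinions at least $1-O(\beta L^2)\ge v_0$.

Suppose that $j<J$ and that we have $M_j\ge1/\beta$ agents with opinions at least $v_j$. Set
\[
M_{j+1}=\lceil(1-3\eps)M_j/f(v_j)\rceil .
\]
Take $\lceil\eps M_j\rceil$ of these agents. A bounded number of doubling rounds turns them into at least $M_{j+1}$ agents, called \emph{sinks}, with opinions at least $v_j-\delta$, where $\delta=O(\beta L)$. Call the remaining $m=M_j-\lceil\eps M_j\rceil$ agents $A_1,\ldots,A_m$. Perform $M_{j+1}$ steps of the form
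\[
(R,A_1,\ldots,A_m,S),
\]
each with a new fresh agent $R$ and a new sink $S$.

The opinions of the $A_i$ stay at least $v_j-\delta$. Their susceptibilities are thus at most $\lambda=f(v_j-\delta)=(1+o(1))f(v_j)$, uniformly in $j$. Since $1-3\eps<(1-\eps)^2$, we have $\lambda M_{j+1}\le(1-\eps)m$ for small $\beta$. By Lemma~\ref{lem:queue}, each $R$ ends with an opinion at least
\[
q\big(v_j-\delta/(\eps^2m)\big)\ge v_j\big(1-\beta-O(\beta^2L)\big)\ge v_{j+1}.
\]
These $M_{j+1}$ agents form the next generation.

\emph{Counting.} We have $\beta\ln M_J\ge\beta\sum_{j<J}\ln((1-3\eps)/f(v_j))$. As $\beta\to0$, this sum tends to the integral expression in \eqref{choice}. Hence there is a first $j\le J$ with $M_j\ge N$, and we stop there. The ratios $M_{i+1}/M_i$ are bounded above, and are bounded below by a constant greater than $1$. So $M_j=O(N)$, and the number of fresh agents used is $O(L\sum_{i\le j}M_i)=O(NL)$.
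\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $x(0)=(a,c,\ldots,c)^\top$. Fix $\tau>0$ and let $\beta=\tau/\ln n$. Let $B_n$ be the supremum of $x^*$ over all balanced $\beta$-admissible sequences. As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $\tau<\Gamma(c)$, then $B_n$ tends to the unique $b\in(c,a)$ with $\Gamma(b)=\tau$.
\item[(ii)] If $\tau\ge\Gamma(c)$, then $B_n\to c$, and $B_n-c=n^{-1+\Gamma(c)/\tau+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The quotient $Q(x,v)=(\ln f(x)-\ln f(v))/(v-x)$ extends to a continuous nonnegative function on $[0,1]^2$. Let $\Lambda$ be its maximum. Note that $\Gamma(b)=\int_b^1Q(0,u)\,du$. Fix $\eps>0$ and define
\[
g(x)=\exp\Big(\frac1\beta\int_0^x\big(Q(0,u)+\eps\big)\,du\Big).
\]
For $v\ne x$ and $y=y(x,v)$, condition \eqref{cond} is equivalent to
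\begin{equation}\label{logcond}
\frac{\ln g(v)-\ln g(y)}{v-x}\ge Q(x,v).
\end{equation}
Since $v-y=\mu(x)(v-x)$, the left side equals $\beta^{-1}\mu(x)(Q(0,\xi)+\eps)$ for some $\xi$ between $y$ and $v$. If $\mu(x)\ge\Lambda\beta/\eps$, this is at least $\Lambda$. Otherwise, both $1-f(x)$ and $|\xi-v|$ are at most $\Lambda\beta/\eps$. In that case $x$ and $|\xi-v|$ tend to zero uniformly as $\beta\to0$, so $Q(x,v)\le Q(0,\xi)+\eps$ for small $\beta$. As $\mu\ge\beta$, inequality \eqref{logcond} holds in both cases.

Lemma~\ref{lem:up}, with $\phi(x)=\int_0^xg$, gives $n\phi(x^*)\le\phi(1)\le g(1)$. For every $b\in[0,1]$ we have $\phi(x^*)\ge(x^*-b)g(b)$. Consequently,
\[
B_n\le b+\frac{g(1)}{n\,g(b)}\le b+n^{-1+(\Gamma(b)+\eps)/\tau}.
\]
Thus $\limsup B_n\le b$ whenever $\Gamma(b)<\tau$. Taking $b=0$ gives the upper bound on the exponent in (ii).

\emph{Lower bound in (i).} Let $b\in(0,1)$ satisfy $\Gamma(b)>\tau$, and let $0<\eta<b/4$. Put $K=\lfloor\beta^{-1/2}\rfloor$, and apply Lemma~\ref{lem:recruit} with $\sigma=\tau$ and $N=n/K$. This uses $O(n\ln(1/\beta)/K)=o(n)$ agents. We can therefore form $(1-o(1))n/K$ disjoint rings, each with $K-1$ fresh agents and one agent whose opinion is at least $b$. Since $K\to\infty$ and $\beta K\to0$, Lemma~\ref{lem:ring} applies to each ring. Run the rings one after another, each for the time given by that lemma. Lemma~\ref{lem:low} then gives
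\[
\Phi(x^*)\ge(1-\eta-o(1))\,\Phi(b-2\eta).
\]
Letting $\eta\to0$ shows that $\liminf B_n\ge b$.

\emph{Lower bound in (ii).} Let $0<\sigma<\Gamma(0)$, and choose $b>0$ with $\Gamma(b)>\sigma$. Apply Lemma~\ref{lem:recruit} with $N=e^{\sigma/\beta}=n^{\sigma/\tau}$. It uses $o(n)$ agents, because $\sigma<\tau$. By Lemma~\ref{lem:low}, $x^*\ge f(1)\Phi(x^*)\ge f(1)\,b\,n^{-1+\sigma/\tau}$. Now let $\sigma\to\Gamma(0)$.
\end{proof}

\begin{remark}
Full susceptibility of the crowd is essential. Suppose that $f$ is positive, nonincreasing and continuously differentiable on $[0,1]$, but $f(0)<1$. Then $\mu\ge1-f(0)$, so $g(x)=\exp(\Lambda x/(1-f(0)))$ satisfies \eqref{logcond}. The dissenter's effect on a balanced network is then $O(1/n)$, uniformly in $\beta$.
\end{remark}

\section{Susceptibility Functions}\label{sec:sus}

For the two susceptibility functions of \cite{liu}, condition \eqref{cond} has explicit solutions for every $\beta$. They give bounds for every $n$ and for general initial opinions.

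\subsection{Stubborn Positives}

Here $f(x)=\frac12(1-x)$.

\subsubsection*{Motivation}
In \cite{liu} this function describes a jury, with $-1$ standing for conviction and $+1$ for acquittal. Theorem~1 there shows that a juror at exactly $+1$, who never moves, brings everyone to $+1$. For a holdout at $a<1$ facing jurors at $-1$, our Theorem~\ref{thm:main} applies with
\[
\Gamma(b)=\Li\big(\tfrac{1+a}2\big)-\Li\big(\tfrac{1+b}2\big).
\]
Her threshold $\Gamma(-1)$ increases to $\pi^2/6$ as $a\to1$. The same constant governs juries with arbitrary opinions below $1$.

\subsubsection*{Analysis}

\begin{theorem}\label{thm:pos}
Let $f(x)=\frac12(1-x)$ and $x_i(0)\in[-1,1)$ for all $i$. Suppose that the sequence is $\beta$-admissible with influence vector $p$. Put
\[
G=\prod_i\Big(\frac{1-x_i(0)}2\Big)^{p_i},\qquad C_\beta=\prod_{j\ge1}\frac1{1-q^j}.
\]
Then $C_\beta\le e^{\pi^2/(6\beta)}$, and
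\begin{equation}\label{sandwich}
G^{\,C_\beta}\le\frac{1-x^*}2\le G.
\end{equation}
For every $\sigma<\pi^2/6$ and all sufficiently small $\beta$, the first inequality in \eqref{sandwich} fails for some $n$, some initial state and some balanced $\beta$-admissible sequence if $C_\beta$ is replaced by $e^{\sigma/\beta}$.
\end{theorem}

\begin{proof}
Use the coordinate $s=(1+x)/2$, in which $f(s)=1-s$ and $\Phi(s)=-\ln(1-s)$. Lemma~\ref{lem:low} gives $\Phi(s^*)\ge-\ln G$, which is the second inequality in \eqref{sandwich}.

For the first, take $g(s)=\prod_{j\ge0}(1-q^js)^{-1}$, so that $f(s)g(s)=g(qs)$. For $s,v\in[0,1)$, put $d=v-s$ and $y=s+q(1-s)d$. Then
\[
\frac{f(s)g(y)}{f(v)g(v)}=\frac{g(qs)\,g(y)}{g(qv)\,g(s)}
=\prod_{j\ge0}\frac{1-q^{j+1}d\,\frac{1}{1-q^{j+1}s}}{1-q^{j+1}d\,\frac{1-s}{1-q^js}} .
\]
All numerators and denominators are positive, and
\[
\frac{1-s}{1-q^js}\le1\le\frac1{1-q^{j+1}s}.
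\]
So the product is at most $1$ when $d>0$, and at least $1$ when $d<0$. This proves \eqref{cond}. Since $1\le f(s)g(s)\le g(q)=C_\beta$, the function $\phi(s)=\int_0^sg$ satisfies $\Phi\le\phi\le C_\beta\Phi$. Lemma~\ref{lem:up} now gives $\Phi(s^*)\le-C_\beta\ln G$. Moreover, $q\le e^{-\beta}$ implies
\[
\ln C_\beta\le-\frac1\beta\int_0^\infty\ln(1-e^{-u})\,du=\frac{\pi^2}{6\beta}.
\]

For the last assertion, take $c=-1$, and choose $-1<b<a<1$ and $\sigma'>0$ with $\sigma<\sigma'<\Gamma(b)$. Apply Lemma~\ref{lem:recruit} with $N=e^{\sigma'/\beta}$, taking $n$ large enough to supply the fresh agents. By Lemma~\ref{lem:low},
\[
\frac{\Phi(s^*)}{-\ln G}\ge N\,\frac{\Phi((1+b)/2)}{\Phi((1+a)/2)}>e^{\sigma/\beta}
\]
for small $\beta$.
\end{proof}

\begin{remark}
The consensus of the continuous-time model is $1-2G$. By \eqref{sandwich}, the discrete-time jury is always at least as favorable to acquittal. In particular, \eqref{sandwich} bounds the shift asked about in \cite{liu} on every fixed strongly connected network with positive self-weights.
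\end{remark}

\subsection{Stubborn Neutrals}

Here $f(x)=x^2$.

\subsubsection*{Motivation}
In \cite{liu} the opinion $0$ represents the status quo, and the sign of an opinion gives the direction of the desired change. Theorem~2 there determines the sign of the consensus when all initial opinions have the same sign. We ask how much dissent a majority can tolerate on a balanced network before the opposite sign can win.

\subsubsection*{Analysis}
An agent keeps her sign when she listens to an agent of the same sign. Also, an agent at $s\in(0,\frac12]$ who listens to a negative agent moves to a point of $(0,s)$, since $s-s^2(1+s)\ge s/4$. A single agent near $0$ can therefore serve as a sink indefinitely.

The next lemma also uses \emph{pair steps}, in which two agents give each other a weight $w\in[\beta,1-\beta]$ and all others are idle. These steps are doubly stochastic and respect the bound $\beta$. Fresh agents are now at $-1$.

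\begin{lemma}\label{lem:seed}
Fix $0<\eta<\frac1{10}$ and $m\ge1$. For all sufficiently small $\beta$, there is a finite sequence of ring and pair steps, involving one agent initially at $1$ and a number of fresh agents independent of $\beta$, with the following outcome. All agents involved are positive, $m$ of them lie in $(1-2\eta,1-\eta)$, and one lies in $(0,4\eta)$.
\end{lemma}

\begin{proof}
We give a finite schedule for $\beta=0$, with fixed pair weights in $(0,1)$. Its outcome is continuous in $\beta$ and the required inequalities are strict, so the same schedule works for small $\beta>0$.

Choose $a\in(1-2\eta,1-\eta)$ so that none of the numbers $z_k=a-a^{2k}(1+a)$, $k\ge0$, is zero. This excludes only countably many values. A pair step of weight $(1-a)/2$ with a fresh agent moves the agent at $1$ to $a$, and her partner to $-a$. Call the agent at $a$ the \emph{leader}, and call a fresh agent, at $z_0=-1$, the \emph{helper}.

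\emph{Creating a sink.} Apply the ring $(R,\text{leader},\text{helper})$ with $R$ fresh. Then $R$ moves to $a$ and becomes the leader. If the helper was at $z_k$, the old leader moves to $a-a^2(a-z_k)=z_{k+1}$ and becomes the helper. Repeat until the first $k$ with $z_k>0$. All retired helpers are negative. Since $z_{k-1}<0$, we have $z_k<a-a^3<4\eta$. Call this last helper $S$. From now on $S$ listens only to negative agents, so she stays in $(0,4\eta)$.

\emph{Creating supporters.} The ring $(R,\text{leader},S)$, with $R$ fresh, produces a new leader and a positive helper. Each further step $(R,\text{leader},\text{helper},S)$, with the same renaming, multiplies the helper's distance from $a$ by $a^2$. The retired helpers remain positive. When the helper enters $(1-2\eta,1-\eta)$, put her aside and start again. This produces as many supporters in that interval as we wish, and creates no new negative agents.

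\emph{Removing negative agents.} Finitely many of the agents used so far are negative. Pair each of them repeatedly with fresh agents, with weight $\frac1{10}$. Her opinion follows $x\mapsto x-x^2(1+x)/10$ and tends to $-1$, while each partner ends below $-0.9$. After finitely many steps, every negative agent used is below $-0.9$. For each such agent $R$, apply the ring $(R,A,S)$ with an additional supporter $A$. If $R$ is at $-r$ and $A$ is at $v>0.8$, then $R$ moves to $r(r(r+v)-1)>0$. Both $A$ and $S$ stay positive.
\end{proof}

\begin{theorem}\label{thm:neu}
Let $f(x)=x^2$.
\begin{enumerate}
\item[(i)] Suppose that the sequence is balanced and $\beta$-admissible, and that exactly $k$ initial opinions are positive. Then the number of pairs $(i,t)$ with $x_i(t)\le0<x_i(t+1)$ is at most $3k\beta^{-3}e^{\pi^2/(6\beta)}$. In particular, a positive consensus is impossible if $n>4k\beta^{-3}e^{\pi^2/(6\beta)}$.
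\item[(ii)] Fix $\tau>0$. Let $x(0)=(1,-1,\ldots,-1)^\top$ and $\beta=\tau/\ln n$, with $n$ sufficiently large. If $\tau<\pi^2/6$, some balanced $\beta$-admissible sequence leads to a positive consensus. If $\tau>\pi^2/6$, none does.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first observe that
\begin{equation}\label{jump}
x\le0<y(x,v)\ \Longrightarrow\ y(x,v)\le q(1+v)-1.
\end{equation}
Indeed, with $r=-x\le1$ we have $y=r\,(qr(r+v)-1)$. Here $v>0$ and both factors are positive, so replacing $r$ by $1$ cannot decrease the product.

Put $b_j=q^{-j}-1$. Define $g=0$ on $[-1,0]$, and
\[
g(x)=\prod_{i=1}^jb_i^{-2}\qquad\text{for }b_j<x\le\min\{b_{j+1},1\},\quad j\ge0.
\]
This function is nondecreasing, and equals $1$ on $(0,b_1]$. The map $v\mapsto q(1+v)-1$ sends $(b_j,b_{j+1}]$ to $(b_{j-1},b_j]$. Hence
\begin{equation}\label{rec}
g(q(1+v)-1)\le v^2g(v)\qquad(0<v\le1).
\end{equation}

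We check \eqref{cond}, writing $y=y(x,v)$. For $v<x$ we need $v^2g(v)\le x^2g(y)$. This is trivial if $v\le0$, and otherwise follows from $0<v\le y\le x$. For $v>x$ we need $x^2g(y)\le v^2g(v)$. This is immediate if $x\ge0$ or $y\le0$, and otherwise follows from \eqref{jump} and \eqref{rec}.

Now let $x\le0<y(x,v)$. By \eqref{jump}, $v>b_1$, and $y(x,u)\le0$ for $u\le b_1$. The integrand defining $E(x,v)$ is nonnegative and equals $u^2$ on $(0,b_1]$. Thus
\[
E(x,v)\ge qb_1^3/3\ge\beta^3/3.
\]
Take $\phi(x)=\int_{-1}^xg\ge0$. Initially $\sum_i\phi(x_i)\le kg(1)$. By Lemma~\ref{lem:up}, there are at most $3\beta^{-3}kg(1)$ upward sign changes. With $h=-\ln q\ge\beta$, comparison of a decreasing sum with its integral gives
\[
\ln g(1)\le-\frac2h\int_0^{\ln2}\ln(e^u-1)\,du=\frac1h\int_0^1\frac{-2\ln x}{1+x}\,dx=\frac{\pi^2}{6h}\le\frac{\pi^2}{6\beta}.
\]
A positive consensus requires at least $n-k$ upward sign changes. This proves (i), and also the case $\tau>\pi^2/6$ of (ii).

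(ii) Let $\tau<\pi^2/6$. Choose $\eta\in(0,\frac1{10})$ small, and then $\eps>0$ small, so that
\begin{equation}\label{choice2}
\rho:=\frac{1-2\eps}{(1-\eta)^2}>1,\qquad\int_{4\eta}^{1-\eta}\ln\Big(\frac{1-2\eps}{x^2}\Big)\frac{dx}{1+x}>\tau.
\end{equation}
Choose an integer $m_0\ge1/\eps$ with $\sum_{j\ge0}(\eps^2\rho^jm_0)^{-1}\le\eta$. Put $u_j=q^j(2-\eta)-1$, and let $J$ be the last index with $u_J\ge4\eta$. For $j<J$, define
\[
m_{j+1}=\lfloor(1-\eps)m_j/u_j^2\rfloor\ \ge\ (1-2\eps)m_j/u_j^2\ \ge\ \rho m_j.
\]
Then $\gamma_j:=\eta+\sum_{i<j}(\eps^2m_i)^{-1}\le2\eta$ for $j\le J$.

As long as fresh agents remain, we construct generations $j=0,\ldots,J$, where generation $j$ has $m_j$ agents with opinions in $[u_j-\gamma_j,u_j]$. Lemma~\ref{lem:seed} provides generation $0$ and a sink $S$ in $(0,4\eta)$, and leaves every agent it uses positive.

Given generation $j<J$, call its members $A_1,\ldots,A_{m_j}$. Perform $m_{j+1}$ steps $(R,A_1,\ldots,A_{m_j},S)$, each with a new fresh agent $R$ and the same sink $S$. The sink stays in $(0,4\eta)$, so all $A_i$ stay in $(0,u_j]$. Lemma~\ref{lem:queue}, with $\lambda=u_j^2$ and $v=\delta=u_j-\gamma_j$, shows that $x_{A_1}\ge u_j-\gamma_{j+1}$ throughout. Each $R$ therefore moves to
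\[
q(1+x_{A_1})-1\in[u_{j+1}-\gamma_{j+1},\,u_{j+1}]\subset(0,1).
\]
This gives generation $j+1$. After each of these steps, every agent is either fresh or positive.

Since $u_j-u_{j+1}=\beta(1+u_j)$, the lower bound
\[
\beta\ln m_J\ge\beta\sum_{j<J}\ln\frac{1-2\eps}{u_j^2}
\]
tends to the integral in \eqref{choice2}. Hence $m_J>e^{\tau/\beta}=n$ for large $n$, so the fresh agents run out during the construction. At that moment all $n$ opinions are positive. Completing the sequence with a fixed ring gives a positive consensus.
\end{proof}

\begin{remark}
The initial state in (ii) is that of Example~1 in \cite{liu}, with $n$ agents in place of four. On a balanced network it leads to $-1+2/n$ in the DeGroot model. In the continuous-time model no opinion can change sign, so a positive consensus is impossible on every network.
\end{remark}

\section{Comparison with the DeGroot Model}\label{sec:comp}

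Consider a jury of stubborn positives with one undecided member at $0$ and $n-1$ members at $-1$. On every balanced admissible network, the DeGroot consensus is $-1+1/n$ and the continuous-time consensus is $1-2^{1-1/n}$. Both tend to $-1$.

In the discrete-time model on a fixed ring with $\beta=n^{-2}$, the consensus instead tends to $0$, by Theorem~\ref{thm:ring}. The first steps show why. In the coordinate $s=(1+x)/2$ and the limit $\beta=0$, recursion \eqref{frame} on a long ring gives the following values of $(z_0,z_1,z_2,z_3)$:
\[
(\tfrac12,0,0,0)\to(\tfrac12,\tfrac14,0,0)\to(\tfrac12,\tfrac38,\tfrac1{16},0)\to(\tfrac12,\tfrac7{16},\tfrac{23}{128},\tfrac1{256}).
\]
Jurors adopt the new opinion at once and abandon it slowly, so the block of its supporters grows.

With switching weights and $\beta=\tau/\ln n$, the undecided juror can keep a nonvanishing effect exactly when $\tau<\Li(\frac12)\approx0.582$. At twice this threshold, her largest effect is still $n^{-1/2+o(1)}$, compared with $1/n$ in the DeGroot model.

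\section{Conclusions}\label{sec:end}

Doubly stochastic weights do not ensure vanishing individual influence in discrete-time polar opinion dynamics. Under Assumption~\ref{ass}, and for $\beta=\tau/\ln n$, we determined the limit of the largest effect of one dissenter over all such weights. The constant $\pi^2/6$ is optimal both in the consensus bound for stubborn positives and in the sign threshold for stubborn neutrals. The Lyapunov bounds use the lower bound $\beta$ only on self-weights, while the constructions respect it on all nonzero weights.

The networks that attain the thresholds are directed and time-varying. The corresponding thresholds for fixed or symmetric networks remain open, as does the case $\tau=\pi^2/6$ for stubborn neutrals.

\end{document}
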